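\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{\bf High-dimensional (Group) Adversarial Training in Deep Networks: Near-minimax Rates under Feature-wise Perturbation and Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse linear regression, training against input perturbations of size $\sqrt{\log p/n}$ is known to give the rate $s\log p/n$ without an explicit penalty. We prove that this effect extends to deep ReLU networks with unrestricted weights when the perturbation is feature-wise: each input coordinate has its own budget, which is shared among the samples. The design is Gaussian with covariance bounded below. The regression function is a non-degenerate $\alpha$-H\"older function, $\alpha\ge2$, of $d$ linear combinations of $s$ unknown coordinates. The network has a first layer of fixed width $k\ge d$, later layers of suitable size, and a clipped output. With high probability, every global minimizer of the adversarial loss has prediction error at most $n^{-2\alpha/(2\alpha+d)}+s\log p/n$ up to powers of $\log n$, which is the minimax rate up to such factors. A group version is also proved. The main tool is a uniform transport theorem. It shows that the adversary can turn the output of any first layer, however it was fitted to the data, into a typical low-dimensional Gaussian sample.
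\end{abstract}

\section{Introduction}

Adversarial training fits a model to the worst perturbation of its training inputs. It was developed to make neural networks robust \cite{madry}, but it also acts as a regularizer. Xie and Huo \cite{xiehuo} showed how strong this regularizer is in linear regression with $p>n$ covariates and an $s$-sparse parameter of bounded norm. Under the restricted eigenvalue condition, an $\ell_\infty$-perturbation of size $\sqrt{\log p/n}$ gives the near-minimax prediction error $s\log p/n$. The adversary thus does the work of the LASSO penalty. They list the extension to broader models as future work.

We ask whether an adversary can do the same work for neural networks, the models on which adversarial training is mostly used. The linear analysis starts from a closed form of the inner maximum, in which the $\ell_1$-norm of the parameter appears. No such formula exists for a network. Moreover, a small adversarial loss does not bound the weights, because a network with huge weights can be constant near every sample.

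We give a positive answer for the following problem:
\begin{equation}\label{main}
\min_{f\in\mathcal F}\widehat R(f),\qquad
\widehat R(f)=\sup_{\bm\Delta\in\mathcal D}\frac1n\sum_{i=1}^n\big(Y_i-f(X_i+\Delta_i)\big)^2,
\end{equation}
where $\Delta_i$ is the $i$th row of $\bm\Delta\in\R^{n\times p}$ and
\begin{equation}\label{set}
\mathcal D=\Big\{\bm\Delta:\ \max_{1\le j\le p}\frac1n\sum_{i=1}^n\Delta_{ij}^2\le\delta^2\Big\}.
\end{equation}
We call \eqref{set} the \emph{feature-wise} perturbation. It contains the sample-wise $\ell_\infty$-perturbation $\{\max_{i,j}|\Delta_{ij}|\le\delta\}$. It is the $(2,\infty)$-perturbation of the group adversarial training in \cite{xiehuo}, except that the groups now run down the columns of the design matrix. For linear models this set goes back to \cite{xu}. Our class $\mathcal F$ consists of functions $H(Wx)$, where $W\in\R^{k\times p}$ is arbitrary and $H$ is a deep ReLU network with arbitrary weights and a clipped output.

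Suppose that the design is Gaussian with covariance bounded below, and that the regression function is $g_*(\Theta^\top x)$. Here $\Theta\in\R^{p\times d}$ has $s$ nonzero rows, and $g_*$ is a non-degenerate $\alpha$-H\"older function with $\alpha\ge2$. For fixed $k\ge d$, a network of suitable size and $\delta\asymp\sqrt{\log p/n}$, we prove that every solution of \eqref{main} has prediction error of order at most
\begin{equation}\label{rate}
n^{-\frac{2\alpha}{2\alpha+d}}+\frac{s\log p}{n}
\end{equation}
with high probability, up to powers of $\log n$. No estimator can improve on this by more than such factors.

The result has two implications. First, robustness alone can supply the regularization that a nonlinear model needs in high dimension. The first layer has more than $n$ free parameters and can produce any features on the sample, yet no penalty, norm bound or sparsity constraint is placed on it. Second, the perturbation magnitude has the same order as in the linear model, and it can be chosen without knowing the noise level, the sparsity or the smoothness.

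The same holds for group adversarial training. If the coordinates form $L$ groups, and the relevant ones lie in a set $J$ of groups with $|G_J|$ coordinates in total, then $s\log p$ in \eqref{rate} is replaced by $|G_J|+|J|\log L$.

\subsection{Related Work}

The rates $n^{-1/2}$ and $n^{-1}$ for $\ell_\infty$-adversarial linear regression are due to \cite{ribeiro} and \cite{xiehuo}, respectively. Stefansson, V\"avinggren and Ribeiro \cite{stefansson} extend both to Wasserstein adversaries of every order between $2$ and $\infty$. For linear $f$, problem \eqref{main} is the square-root LASSO \cite{belloni,xu}; see \cite{ribeiro} for a comparison of column-wise and row-wise perturbations. These analyses all rely on linearity to evaluate or simplify the inner maximum.

For networks, Peng \cite{peng} gives upper and lower bounds for sample-wise adversarial training of shallow ReLU networks in a fixed dimension. There the perturbation is a source of bias and the size of the network controls the variance. In our setting the perturbation must itself control the variance of the first layer. Lunk et al.\ \cite{lunk} relate the sparse input gradients of adversarially trained networks to a limiting $\ell_1$ gradient penalty. Farnia et al.\ \cite{farnia} propose perturbations that are coupled across samples and use them for feature selection. Norm-based generalization bounds for adversarial training, such as \cite{yin}, need control of the weights, and the guarantees of \cite{gao} for Wasserstein radii of order $n^{-1/2}$ need Lipschitz or smooth losses.

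High-dimensional rates for networks are known when the input weights are explicitly penalized \cite{fangu,feng}. To our knowledge, the rate \eqref{rate} has not been proved before for a network whose first layer is regularized only by an adversary.

Our transport theorem is related to uniform results on projections of a Gaussian sample. Schechtman \cite{schechtman} controls a fixed norm of the projected sample through the Gaussian width. Bartl and Mendelson \cite{bartl} and Montanari and Zhou \cite{montanari} control the empirical distributions of the projections. We need several projections at once and an arbitrary target event. Our proof combines Talagrand's generic chaining with a block-by-block construction inspired by the coupling proofs of concentration of Marton \cite{marton} and Talagrand \cite{talagrand}. Our treatment of the bias is a nonconvex counterpart of dual certificates and source conditions in convex regularization \cite{burger}.

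\subsection{Notations and Preliminaries}

We write $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Frobenius and operator norms, and $x_S$ for the subvector indexed by $S$. The standard Gaussian measure on any Euclidean space is $\gamma$, and $\|\cdot\|_\gamma$ is the $L_2(\gamma)$-norm of a scalar or vector-valued function. The prediction error of $f$ is $\|f-f_*\|_{L_2}^2=\E(f(X)-f_*(X))^2$, where $X$ is a new input. Empirical and population means are denoted by $P_n$ and $P$. The constants $c,C>0$ may change from line to line. As is customary, suprema over function classes are taken to be measurable.

The H\"older ball $\mathcal C^\alpha(K)$ consists of the functions on $\R^d$ whose partial derivatives of order at most $r=\lceil\alpha\rceil-1$ are bounded by $K$, and whose partial derivatives of order $r$ are $(\alpha-r)$-H\"older with constant $K$.

The samples $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$. Unless stated otherwise, the following assumptions are in force.

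\begin{assumption}[High-dimensional Gaussian design]\label{design}
We have $p\ge n\ge3$ and $X\sim\mathcal N(0,\Sigma)$, where $\Sigma_{jj}\le1$ for all $j$ and $\Sigma\succeq\kappa^2I_p$ for some $\kappa>0$.
\end{assumption}

\begin{assumption}[Sparse multi-index model]\label{model}
We have $Y=f_*(X)+\epsilon$ and $f_*(x)=g_*(\Theta^\top x)$. The matrix $\Theta\in\R^{p\times d}$ has at most $s$ nonzero rows and is normalized by $\Theta^\top\Sigma\Theta=I_d$. The noise $\epsilon$ is centered and independent of $X$.
\end{assumption}

The lower bound on $\Sigma$ plays the role of the restricted eigenvalue condition. The case $d=1$ is the sparse single-index model, and the case $d=s$ is a general function of $s$ unknown coordinates. We call $g_*$ the link.

\subsection{Organization of this Paper}

Section \ref{sec:feature} states the convergence rates and the transport theorem behind them. Section \ref{sec:group} treats group adversarial training, and Section \ref{sec:disc} discusses limitations. All proofs are in the appendix.

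\section{Feature-wise Adversarial-Trained Networks}\label{sec:feature}

We first specify the estimator, then bound its prediction error, and finally explain how the adversary controls the first layer.

\subsection{Problem Formulation}

Let $\mathcal H$ be a class of continuous functions from $\R^k$ to $[-B,B]$, which we call heads, and put
\[
\mathcal F=\{x\mapsto H(Wx):\ H\in\mathcal H,\ W\in\R^{k\times p}\}.
\]
Since the minimum in \eqref{main} need not be attained, a \emph{solution} means any $\widehat f\in\mathcal F$ with $\widehat R(\widehat f)\le\inf_{\mathcal F}\widehat R+1/n$.

Let $V(q)\ge1$ be an upper bound, nondecreasing in $q$, on the pseudo-dimension of
\[
\{z\mapsto H(Az):\ H\in\mathcal H,\ A\in\R^{k\times q}\}.
\]
Thus $V(q)$ measures the complexity of the same architecture with only $q$ inputs. Throughout, we write
\[
m=k\big(\lceil\log_2n\rceil+2\big).
\]

Our main example is the class $\mathcal H_n$ of fully connected ReLU networks with $k$ inputs, arbitrary weights and biases, and
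\[
\lceil\log^3n\rceil\ \text{ hidden layers of width }\ \big\lceil n^{\frac{d}{4\alpha+2d}}\log^{2d+2}n\big\rceil,
\]
whose output is clipped to $[-B,B]$. Up to logarithms, this is the usual size for an $\alpha$-smooth function of $d$ variables. It does not depend on $s$ or $p$.

For a fixed smooth $f$, expanding \eqref{main} to first order in $\delta$ adds the term
\[
2\delta\sum_{j=1}^p\Big(\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2\,\partial_jf(X_i)^2\Big)^{1/2}
\]
to the empirical loss. This is a residual-weighted form of the variable selection penalty of \cite{rosasco}. The expansion is not uniform over $\mathcal F$, so we will use it only for one smooth function close to $f_*$.

\subsection{Convergence Analysis}

The general bound is stated in terms of a smooth function $g$ that approximates the link and that the heads can reproduce.

\begin{assumption}[Reference link]\label{reference}
We have $|g_*|\le B$. The function $g\in C^2(\R^d)$ and the numbers $K\ge1$ and $\nu,\tau\ge0$ satisfy the following conditions.
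\begin{enumerate}
\item[(i)] $|g|\le B$, $\|\nabla g\|_2\le K$ and $\|\nabla^2g\|_{\op}\le K$ everywhere.
\item[(ii)] For some $H_\circ\in\mathcal H$ and $A_\circ\in\R^{k\times d}$, we have $|H_\circ(A_\circ z)-g(z)|\le1/n$ whenever $\|z\|_\infty\le1+2\sqrt{\log n}$.
\item[(iii)] $\|\nabla^2g\,\theta\|_\gamma\le\nu\big(\|\theta^\top\nabla g\|_\gamma+\tau\|\theta\|_2\big)$ for all $\theta\in\R^d$.
\end{enumerate}
\end{assumption}

Condition (iii) only defines the constants $\nu$ and $\tau$. It always holds with $\tau=0$ and some finite $\nu$, because $\theta^\top\nabla g\equiv0$ implies $\nabla^2g\,\theta\equiv0$.

\begin{theorem}[Prediction Error Analysis for Feature-wise Adversarial Training]\label{thm:main}
There is a universal constant $C_0$ such that the following holds. Suppose that Assumption \ref{reference} holds, that $|\epsilon|\le M$ for some $M\ge1$, and that
\begin{equation}\label{radius}
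\delta\ge C_0k^{3/2}\sqrt{\frac{\log p}{n}}.
\end{equation}
Then, with probability at least $1-C/n$, every solution of \eqref{main} satisfies
\[
\|\widehat f-f_*\|_{L_2}^2\le CM^2\Big\{\|g-g_*\|_\infty^2+\frac{V(2s+m)\log n}{n}+(1+\nu^2)s\delta^2+\tau\sqrt s\,\delta\Big\}.
\]
The constant $C$ depends only on $d,\kappa,B,K$.
\end{theorem}

The first two terms are what least squares would pay with only $2s+m$ inputs, the relevant ones among them. The dimension $p$ enters only through $\delta$. For $\tau=0$, the price of the adversary is $s\delta^2$, as in the linear model. For networks we obtain our main result.

\begin{corollary}\label{cor:fast}
Let $\epsilon\sim\mathcal N(0,\sigma^2)$ and $g_*\in\mathcal C^\alpha(K_*)$ with $\alpha\ge2$. Let $\mathcal H=\mathcal H_n$, $k\ge d$ and $B\ge K_*+1$, and take equality in \eqref{radius}. Suppose that the link is non-degenerate, in the sense that for some $\lambda>0$,
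\begin{equation}\label{nondeg}
\int\nabla g_*\nabla g_*^\top\,d\gamma\succeq\lambda^2I_d.
\end{equation}
Then, with probability at least $1-C/n$, every solution of \eqref{main} satisfies
\[
\|\widehat f-f_*\|_{L_2}^2\le C(\log n)^{4d+13}\Big\{n^{-\frac{2\alpha}{2\alpha+d}}+\frac{s\log p}{n}\Big\}.
\]
The constant $C$ depends only on $\alpha,d,k,\kappa,B,K_*,\sigma,\lambda$, and not on $n$, $p$ or $s$.
\end{corollary}

Condition \eqref{nondeg} says that the link depends on all $d$ indices. Every nonconstant link satisfies it for some $\lambda>0$ once the directions in which it is constant are dropped. The next bound is uniform over the whole H\"older ball.

\begin{corollary}\label{cor:uniform}
Suppose that the conditions of Corollary \ref{cor:fast} hold, except for \eqref{nondeg}. Then, with probability at least $1-C/n$, every solution of \eqref{main} satisfies
\[
\|\widehat f-f_*\|_{L_2}^2\le C(\log n)^{4d+13}\Big\{n^{-\frac{2\alpha}{2\alpha+d}}+\Big(\frac{s\log p}{n}\Big)^{\frac{\alpha}{\alpha+1}}\Big\},
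\]
where $C$ depends only on $\alpha,d,k,\kappa,B,K_*,\sigma$.
\end{corollary}

\begin{remark}
The first term in Corollary \ref{cor:uniform} dominates when $s\log p\le n^{(d-2)/(2\alpha+d)}$. In particular, let $s=d\ge2$ be fixed and let $p$ grow polynomially in $n$. Then Stone's minimax rate $n^{-2\alpha/(2\alpha+s)}$ \cite{stone} is attained up to logarithms, uniformly over a H\"older ball of functions of $s$ unknown coordinates. The second term is of order $(\sqrt s\,\delta)^{2\alpha/(\alpha+1)}$. The same exponent appears in the lower bound of \cite{peng} on the bias of sample-wise adversarial training.
\end{remark}

The matching lower bound follows from standard arguments. We include it to confirm that \eqref{nondeg} does not make the problem easier.

\begin{proposition}\label{prop:lower}
Let $\Sigma=I_p$, $\sigma>0$ and $2d\le s\le p/10$, and let $\lambda$ be small enough in terms of $\alpha,d,K_*$. For large $n$ and every estimator, there is an $f_*$ as in Corollary \ref{cor:fast} for which the prediction error is at least
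\[
c\,\Big\{n^{-\frac{2\alpha}{2\alpha+d}}+\min\Big(1,\frac{s\log(p/s)}{n}\Big)\Big\}
\]
with probability at least $c$. The constant $c$ depends only on $\alpha,d,K_*,\sigma$.
\end{proposition}

The prediction error never exceeds $4B^2$, and $\log p\le\log(p/s)+\log n$ when $s\le n$. Hence Corollary \ref{cor:fast} is minimax optimal up to powers of $\log n$ throughout this range, even when $p$ is exponential in a power of $n$.

\subsection{Uniform Transport of the First Layer}

The linear theory rests on a bound for $\|\bm X^\top\bm\epsilon\|_\infty$. It says that the adversary can remove the correlation between the noise and any linear feature. A network can exploit much more than correlation. We therefore show that the adversary can restore \emph{any} prescribed property of a typical sample.

\begin{theorem}[Uniform Transport]\label{thm:transport}
Let $\bm\Xi\in\R^{n\times q}$ have independent $\mathcal N(0,\Omega)$ rows $\Xi_i$. Let $T\subset\R^q$ be compact, and put
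\[
\mathrm w=\E\sup_{t\in T}t^\top\Xi_1,\qquad\rho=\sup_{t\in T}(t^\top\Omega t)^{1/2}.
\]
Let $\mathcal A\subset\R^{n\times m}$ be any Borel set with $\gamma(\mathcal A)\ge1-1/(8n)$. With probability at least $1-4/n$, the following holds for all $t_1,\dots,t_k\in T$. There are $\bm U\in\mathcal A$ and $a_1,\dots,a_k\in\R^m$ such that, for all $r,r'\le k$,
\[
a_r^\top a_{r'}=t_r^\top\Omega\,t_{r'}\qquad\text{and}\qquad
\|\bm\Xi t_r-\bm Ua_r\|_2\le C\sqrt k\,\big(\mathrm w+\rho\sqrt{\log n}\big).
\]
The constant $C$ is universal.
\end{theorem}

No convexity or smoothness of $\mathcal A$ is required, and the covariances are matched exactly. This is why the heads may have arbitrary weights. The width $\mathrm w$ cannot be improved in general. Indeed, take $\mathcal A=\{\bm U:\|\bm U^\top e\|_2\le C\sqrt m\}$ for a fixed unit vector $e$. The theorem then bounds $\sup_{t\in T}e^\top\bm\Xi t$, whose mean is $\mathrm w$.

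One direct consequence holds for any bounded loss, including the $0$--$1$ loss, and needs no sparsity or smoothness.

\begin{proposition}\label{prop:cert}
Let $X$ satisfy Assumption \ref{design}. In place of Assumption \ref{model}, suppose only that $Y$ is conditionally independent of $X$ given $\Theta^\top X$, for some $\Theta\in\R^{p\times d}$ with $\Theta^\top\Sigma\Theta=I_d$. Let $\ell$ be a loss with values in $[0,1]$, and let $V_\ell\ge1$ bound the pseudo-dimension of $\{(z,y)\mapsto\ell(H(Az),y):H\in\mathcal H,\ A\in\R^{k\times(d+m)}\}$. Under \eqref{radius}, with probability at least $1-C/n$, every $f\in\mathcal F$ satisfies
\[
\E\,\ell(f(X),Y)\le\sup_{\bm\Delta\in\mathcal D}\frac1n\sum_{i=1}^n\ell\big(f(X_i+\Delta_i),Y_i\big)+C\sqrt{\frac{V_\ell\log n}{n}},
\]
where $C$ is universal.
\end{proposition}

\begin{remark}\label{rem:two}
A bound of this kind cannot give Theorem \ref{thm:main}, because the adversary already raises the loss of $f_*$ by an amount of order $\delta$, whereas we want an error of order $\delta^2$. To cancel this amount we combine two attacks. On the relevant coordinates, every $f$ faces the same attack, which is nearly optimal against $f_*$. On the other coordinates, $f$ faces the attack of Theorem \ref{thm:transport}. The second attack is feasible because the budget is shared among the samples. The two do not compete because each coordinate has its own budget.
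\end{remark}

\section{Group Adversarial Training}\label{sec:group}

When the covariates act in known groups, it is natural to give the adversary one budget for each group, as is done for linear regression in \cite{xiehuo}.

\subsection{Problem Formulation}

Let $G_1,\dots,G_L$ be a partition of $\{1,\dots,p\}$ with $|G_l|=p_l$, and write $x^l=x_{G_l}$. The group adversarial training problem is \eqref{main} with $\mathcal D$ replaced by
\begin{equation}\label{gset}
\widetilde{\mathcal D}=\Big\{\bm\Delta:\ \frac1n\sum_{i=1}^n\|\Delta_i^l\|_2^2\le\delta_l^2\ \text{ for }1\le l\le L\Big\}.
\end{equation}
We denote its objective by $\widetilde R$ and its solutions by $\widetilde f$. In this section we assume that each diagonal block satisfies $\Sigma_{G_lG_l}\preceq I_{p_l}$. Let $J$ be the set of groups that contain a nonzero row of $\Theta$, and put
\[
G_J=\bigcup_{l\in J}G_l,\qquad\bar\delta^2=\sum_{l\in J}\delta_l^2.
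\]

\subsection{Convergence Analysis}

\begin{theorem}[Prediction Error Analysis for Group Adversarial Training]\label{thm:group}
There is a universal constant $C_1\ge1$ such that the following holds. Suppose that Assumption \ref{reference} holds, that $|\epsilon|\le M$ for some $M\ge1$, and that
\begin{equation}\label{gradius}
\delta_l\ge C_1k^{3/2}\sqrt{\frac{p_l+\log(Ln)}{n}},\qquad1\le l\le L.
\end{equation}
Then, with probability at least $1-C/n$, every solution satisfies
\[
\|\widetilde f-f_*\|_{L_2}^2\le CM^2\Big\{\|g-g_*\|_\infty^2+\frac{V(2|G_J|+m)\log n}{n}+(1+\nu^2)\bar\delta^2+\tau\bar\delta\Big\}.
\]
The constant $C$ depends only on $d,\kappa,B,K$.
\end{theorem}

\begin{corollary}\label{cor:group}
Let the noise, the link and the network be as in Corollary \ref{cor:fast}, and take equality in \eqref{gradius}. Then, with probability at least $1-C/n$, every solution satisfies
\[
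\|\widetilde f-f_*\|_{L_2}^2\le C(\log n)^{4d+13}\Big\{n^{-\frac{2\alpha}{2\alpha+d}}+\frac{|G_J|+|J|\log L}{n}\Big\},
\]
with $C$ as in Corollary \ref{cor:fast}.
\end{corollary}

The second term is the rate obtained in \cite{xiehuo} for linear group adversarial training. The logarithm of the dimension is paid once for each relevant group, rather than once for each relevant coordinate.

\section{Discussions}\label{sec:disc}

Under Gaussian design, a feature-wise adversary of size $\sqrt{\log p/n}$ can replace the sparsity penalty in a deep network, and the minimax rate is kept up to logarithms. Several restrictions remain. The transport theorem uses rotation invariance, and we make no claim for non-Gaussian designs. The proof needs both properties in Remark \ref{rem:two}, so it does not cover the sample-wise $\ell_\infty$-perturbation. The term $s\delta^2$ carries a factor $k^3$, which is probably not sharp and which limits the results to narrow first layers. Finally, the results concern global solutions of a nonconvex min-max problem. We have run no experiments, and it is open whether gradient methods reach the same rates.

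\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proof of Theorem \ref{thm:transport}}

We use three standard facts; see \cite[Chapters 5, 7 and 8]{vershynin}.
\begin{enumerate}
\item[(F1)] If $\gamma(E)\ge1/2$, then $\gamma\{x:\operatorname{dist}(x,E)>u\}\le e^{-u^2/2}$.
\item[(F2)] Let $\bm\Xi$ be a standard Gaussian matrix with $n$ rows, and let $T'$ have Gaussian width $\mathrm w'$ and radius $\rho'$. Then $\sup_{t\in T'}\|\bm\Xi t\|_2\le\mathrm w'+\rho'(\sqrt n+u)$ with probability at least $1-e^{-u^2/2}$.
\item[(F3)] (Majorizing measure theorem.) If $T$ has Gaussian width $\mathrm w$, there are sets $T_i\subset T$ with $|T_i|\le2^{2^i}$ and $\sup_{t\in T}\sum_{i\ge0}2^{i/2}\operatorname{dist}(t,T_i)\le C\mathrm w$.
\end{enumerate}

\begin{proof}
Replacing $T$ by $\Omega^{1/2}T$, we may assume that $\Omega=I_q$. Appending independent Gaussian columns to $\bm\Xi$ and zeros to the elements of $T$, we may assume that $q\ge m$. Put $N=\lceil\log_2n\rceil$, so that $m=k(N+2)$. We write an $n\times m$ matrix as $(\bm U^{(0)},\dots,\bm U^{(N+1)})$, with blocks in $\R^{n\times k}$.

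\textbf{Step 1: sections of $\mathcal A$.}
Since $2^{-N-2}>1/(8n)$, there is a compact set $\mathcal A_{N+1}\subset\mathcal A$ with $\gamma(\mathcal A_{N+1}^c)\le2^{-N-2}$. For $j=N+1,\dots,1$, let $\mathcal A_{j-1}$ be the set of $(\bm U^{(0)},\dots,\bm U^{(j-1)})$ whose section
\[
\{\bm U^{(j)}:(\bm U^{(0)},\dots,\bm U^{(j)})\in\mathcal A_j\}
\]
has Gaussian measure at least $1/2$. The measure of a section of a compact set is upper semicontinuous, so each $\mathcal A_j$ is compact. Fubini's theorem gives $\gamma(\mathcal A_{j-1}^c)\le2\gamma(\mathcal A_j^c)$. Hence $\gamma(\mathcal A_0)\ge1/2$.

\textbf{Step 2: a tree of orthonormal frames.}
Choose $i_0$ with $\log n\le2^{i_0}<2\log n$, and put $\mu_j=2^{i_0+j}$. Note that $\mu_N\ge n$. Let $\pi_jt$ be a point of $T_{i_0+j}$ nearest to $t$, and let $\pi_{-1}t=0$. By (F3), for every $t\in T$,
\begin{equation}\label{chain}
\sum_{j=0}^N\sqrt{\mu_j}\,\|\pi_jt-\pi_{j-1}t\|_2\le C\big(\mathrm w+\rho\sqrt{\log n}\big),\qquad
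\|t-\pi_Nt\|_2\le\frac{C\mathrm w}{\sqrt{\mu_N}}.
\end{equation}
A \emph{node} of level $j\le N$ is an element of $T_{i_0}^k\times\dots\times T_{i_0+j}^k$, and its ancestors are its initial segments. There are at most $4^{k\mu_j}$ nodes of level $j$.

To each node of level $j$ we assign a deterministic matrix $Q_j\in\R^{q\times k}$. Together with the matrices $Q_0,\dots,Q_{j-1}$ of its ancestors, it must satisfy two conditions: $(Q_0,\dots,Q_j)$ has orthonormal columns, and their span contains all vectors of the node. This can be arranged inductively, because each level adds $k$ vectors and $q\ge m$.

\textbf{Step 3: moving one block at a time.}
To each node of level $j$ we now assign a random block $\bm U^{(j)}$. Suppose that the blocks of its ancestors satisfy $(\bm U^{(0)},\dots,\bm U^{(j-1)})\in\mathcal A_{j-1}$. Let $\bm U^{(j)}$ be the point of the corresponding section that is nearest to $\bm\Xi Q_j$ in Frobenius norm, with ties broken lexicographically. For $j=0$, use $\mathcal A_0$ as the section. Then $(\bm U^{(0)},\dots,\bm U^{(j)})\in\mathcal A_j$, so the induction continues.

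For a fixed node, the section has measure at least $1/2$ and depends only on $\bm\Xi Q_0,\dots,\bm\Xi Q_{j-1}$. By orthogonality, $\bm\Xi Q_j$ is a standard Gaussian matrix independent of these. Thus (F1) shows that
\begin{equation}\label{block}
\|\bm\Xi Q_j-\bm U^{(j)}\|_F^2\le6k\mu_j
\end{equation}
fails with probability at most $e^{-3k\mu_j}$. By a union bound, \eqref{block} holds at all nodes except with probability
\[
\sum_{j\ge0}(4e^{-3})^{k\mu_j}\le\sum_{j\ge0}n^{-2^j}\le\frac2n.
\]

We need two more bounds, each of which fails with probability at most $1/n$:
\begin{equation}\label{extra}
\|\bm\Xi(Q_0,\dots,Q_N)\|_{\op}\le C\sqrt{k\mu_N}\ \text{ at all nodes of level }N,\qquad
\sup_{t\in T}\|\bm\Xi(t-\pi_Nt)\|_2\le C\mathrm w.
\end{equation}
The first follows from (F2) for the unit sphere of $\R^{k(N+1)}$ with $u^2=6k\mu_N$, and the same union bound. The second follows from (F2) with $u=\sqrt n$, because the set $\{t-\pi_Nt:t\in T\}\subset T-T$ has width at most $2\mathrm w$ and radius at most $C\mathrm w/\sqrt n$.

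\textbf{Step 4: conclusion.}
Assume \eqref{block} and \eqref{extra}, and fix $t_1,\dots,t_k\in T$. The vectors $\pi_jt_r$ determine a node of level $N$, with matrices $Q_0,\dots,Q_N$ and blocks $\bm U^{(0)},\dots,\bm U^{(N)}$.

Choose $Q_{N+1}\in\R^{q\times k}$ so that $Q=(Q_0,\dots,Q_{N+1})$ has orthonormal columns whose span contains $t_1,\dots,t_k$. Choose $\bm U^{(N+1)}$ in the section of $\mathcal A_{N+1}$ with $\|\bm U^{(N+1)}\|_F\le2\sqrt{nk}$. Such a point exists because the section has measure at least $1/2$ and this ball has measure at least $3/4$. Then $\bm U=(\bm U^{(0)},\dots,\bm U^{(N+1)})\in\mathcal A$, and $\|\bm U\|_{\op}\le C\sqrt{k\mu_N}$ by \eqref{block} and \eqref{extra}.

Put $a_r=Q^\top t_r$, so that $a_r^\top a_{r'}=t_r^\top t_{r'}$. For $t=t_r$, we have
\[
\bm\Xi t-\bm Ua_r=\sum_{j=0}^N(\bm\Xi Q-\bm U)Q^\top(\pi_jt-\pi_{j-1}t)+\bm\Xi(t-\pi_Nt)-\bm UQ^\top(t-\pi_Nt).
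\]
The vector $Q^\top(\pi_jt-\pi_{j-1}t)$ vanishes outside the blocks $0,\dots,j$. By \eqref{block}, the $j$th summand therefore has norm at most $\sqrt{12k\mu_j}\,\|\pi_jt-\pi_{j-1}t\|_2$. The last two terms have norm at most $C\sqrt k\,\mathrm w$, by \eqref{chain} and \eqref{extra}. Summing with \eqref{chain} completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:cert}}

We first give two lemmas, which are also used in Appendix \ref{app:main}. The first turns Theorem \ref{thm:transport} into a feasible attack. It is stated for groups. For groups of size one we have $1+\log(pn)\le3\log p$, so \eqref{radius} implies \eqref{gradius} if $C_0=2C_1$.

\begin{lemma}\label{lem:attack}
Let $\bm\Xi\in\R^{n\times q}$ have independent $\mathcal N(0,\Omega)$ rows, indexed by a union of groups, with $\Omega_{G_lG_l}\preceq I_{p_l}$ for each of these groups. Let $\mathcal A$ be as in Theorem \ref{thm:transport}, and assume \eqref{gradius} with $C_1$ large enough. With probability at least $1-4/n$, for every $W\in\R^{k\times q}$ there are $\bm\Delta\in\R^{n\times q}$, $A\in\R^{k\times m}$, and $\bm U\in\mathcal A$ with rows $U_i$, such that
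\[
\frac1n\sum_{i=1}^n\|\Delta_i^l\|_2^2\le\delta_l^2\ \text{ for all }l,\qquad
W(\Xi_i+\Delta_i)=AU_i\ \text{ for all }i,\qquad AA^\top=W\Omega W^\top.
\]
\end{lemma}

\begin{proof}
Let $T$ be the unit ball of the norm $\sum_l\delta_l\|t^l\|_2$, whose dual norm is $\max_l\|z^l\|_2/\delta_l$. Gaussian concentration gives $\E\max_l(\|\Xi_1^l\|_2-\sqrt{p_l})_+\le C\sqrt{\log(2L)}$. Also $\rho\le\max_l\delta_l^{-1}$. Hence \eqref{gradius} yields
\[
\mathrm w+\rho\sqrt{\log n}\le\frac{C\sqrt n}{C_1k^{3/2}}.
\]
For a large universal $C_1$, the distance in Theorem \ref{thm:transport} is thus at most $\sqrt n/k$. We work on the event of that theorem.

Fix $W$, of rank $k'\le k$. By Auerbach's lemma and the Hahn--Banach theorem, its row space has a basis $t_1,\dots,t_{k'}\in T$, and there are vectors $z_1,\dots,z_{k'}$ of dual norm one with $z_r^\top t_{r'}=\bm1\{r=r'\}$. Write $W=\sum_{r\le k'}c_rt_r^\top$ with $c_r\in\R^k$. Apply Theorem \ref{thm:transport} with $t_r=0$ for $r>k'$, and set
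\[
\bm\Delta=\sum_{r\le k'}(\bm Ua_r-\bm\Xi t_r)z_r^\top,\qquad A=\sum_{r\le k'}c_ra_r^\top.
\]
Then $(\bm\Xi+\bm\Delta)t_r=\bm Ua_r$, which gives $W(\Xi_i+\Delta_i)=AU_i$. The identities $a_r^\top a_{r'}=t_r^\top\Omega t_{r'}$ give $AA^\top=W\Omega W^\top$. Finally, the columns of $\bm\Delta$ in $G_l$ have Frobenius norm at most $\sum_r(\sqrt n/k)\|z_r^l\|_2\le\sqrt n\,\delta_l$.
\end{proof}

\begin{lemma}[Theorem 6 in \cite{maurer}, rescaled]\label{lem:bernstein}
Let $\Psi$ be a class of functions with values in $[-b,b]$. Suppose that its sup-norm covering number at scale $2b/n$ on any $2n$ points is at most $e^{\mathcal E}$, where $n\ge16$ and $\mathcal E\ge\log n$. For an i.i.d.\ sample, with probability at least $1-n^{-3}$,
\[
P\psi-P_n\psi\le C\sqrt{\frac{\mathcal E\,P_n\psi^2}{n}}+\frac{Cb\,\mathcal E}{n}\qquad\text{for all }\psi\in\Psi.
\]
\end{lemma}

We combine this lemma with \cite[Theorem 12.2]{anthony}: a $[-B,B]$-valued class of pseudo-dimension at most $V$ has sup-norm covering number at most $(CnB/\eta)^V$ at scale $\eta\le B$ on any $2n$ points.

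\begin{proof}[Proof of Proposition \ref{prop:cert}]
We may assume that $n\ge16$ and $V_\ell\log n\le n$. Put $Z=\Theta^\top X$ and $\Xi=X-\Sigma\Theta Z$. Then $\Xi$ is Gaussian with covariance $\Omega\preceq\Sigma$, and it is independent of $(Z,Y)$.

Let $U_1,\dots,U_n\sim\mathcal N(0,I_m)$ be independent of each other and of the data. By Lemma \ref{lem:bernstein}, with probability at least $1-n^{-3}$, all functions $\psi=\ell(H(A'Z+AU),Y)$ satisfy $P\psi\le P_n\psi+C\sqrt{V_\ell\log n/n}$. Given $(Z_i,Y_i)_{i\le n}$, let $\mathcal A$ be the set of matrices $\bm U$ for which this holds. By Markov's inequality, $\gamma(\mathcal A)\ge1-n^{-2}$ with probability at least $1-1/n$.

On that event, apply Lemma \ref{lem:attack} conditionally on $(Z_i,Y_i)_{i\le n}$. For each $f=H(W\cdot)$, it gives $\bm\Delta\in\mathcal D$, $\bm U\in\mathcal A$ and $A$ with $f(X_i+\Delta_i)=H(W\Sigma\Theta Z_i+AU_i)$. For the corresponding $\psi$, the mean $P_n\psi$ is the perturbed empirical loss. Since $AA^\top=W\Omega W^\top$, we also have $P\psi=\E\,\ell(f(X),Y)$.
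\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:group}}\label{app:main}

Theorem \ref{thm:main} is the case of groups of size one, so we prove Theorem \ref{thm:group}. We begin with the effect of a smooth perturbation on a Gaussian law. For densities $q$ and $q_0$, write $\mathsf h^2=\int(\sqrt q-\sqrt{q_0})^2$ for the squared Hellinger distance.

\begin{lemma}\label{lem:hellinger}
Let $v:\R^p\to\R^p$ be bounded and $C^1$, with $\|\nabla v\|_{\op}\le1/2$. Let $\mathsf h$ be the Hellinger distance between the laws of $X$ and $X'=X+v(X)$. Then
\[
\mathsf h^2\le\frac{1}{2\kappa^2}\E\|v(X)\|_2^2+\E\|\nabla v(X)\|_F^2.
\]
Moreover, every function $\varphi$ with $|\varphi|\le b$ satisfies
\[
\big|(\E\varphi(X')^2)^{1/2}-\|\varphi\|_{L_2}\big|\le b\,\mathsf h,\qquad
|\E\varphi(X')-\E\varphi(X)|\le\mathsf h\,\big(2\|\varphi\|_{L_2}+b\,\mathsf h\big).
\]
\end{lemma}

\begin{proof}
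The map $x\mapsto x+v(x)$ is a $C^1$ diffeomorphism. By a change of variables, the Kullback--Leibler divergence of the law of $X'$ from that of $X$ equals
\[
\E\Big[X^\top\Sigma^{-1}v+\tfrac12v^\top\Sigma^{-1}v-\log\det(I+\nabla v)\Big],
\]
and this divergence bounds $\mathsf h^2$. Gaussian integration by parts gives $\E X^\top\Sigma^{-1}v=\E\tr\nabla v$. For $\|A\|_{\op}\le1/2$, we have $|\tr A^r|\le2^{2-r}\|A\|_F^2$ when $r\ge2$, and so
\[
\tr A-\log\det(I+A)=\sum_{r\ge2}\frac{(-1)^r}{r}\tr A^r\le\|A\|_F^2.
\]
This proves the first claim. Let $q$ and $q_0$ be the densities of $X'$ and $X$. The second claim is the triangle inequality for $\varphi\sqrt q$ and $\varphi\sqrt{q_0}$. The third follows from the second and the Cauchy--Schwarz inequality applied to $\int\varphi(\sqrt q+\sqrt{q_0})(\sqrt q-\sqrt{q_0})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:group}]
Write
\[
S=G_J,\quad V=V(2|S|+m),\quad\omega=\|g-g_*\|_\infty,\quad Z=\Theta^\top X,\quad f_\circ(x)=g(\Theta^\top x).
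\]
Note that $Z\sim\mathcal N(0,I_d)$, $\|\Theta\|_{\op}\le1/\kappa$ and $\kappa\le1$. We may assume that $n\ge16$. The error is at most $4B^2$, so we may also assume that $\bar\delta\le1$. Then \eqref{gradius} gives $|J|\le|S|\le n$ and $\bar\delta^2\ge\log n/n$. Increasing $\tau$ by $5K\bar\delta/\kappa$ preserves Assumption \ref{reference} and changes the claimed bound only by a constant factor. We therefore assume that
\begin{equation}\label{tau}
\tau\ge5K\bar\delta/\kappa.
\end{equation}

\textbf{Step 1: the attack on the relevant coordinates.}
For $l\in J$, let $\Theta_l$ consist of the rows of $\Theta$ in $G_l$. Put $\vartheta_l=\|\Theta_l\|_F>0$, so that $\sum_l\vartheta_l^2\le d/\kappa^2$. Define
\[
u_l^2=\E\,\epsilon^2\|\Theta_l\nabla g(Z)\|_2^2,\qquad
\widehat u_l^{\,2}=\frac1n\sum_{i=1}^n\epsilon_i^2\|\Theta_l\nabla g(Z_i)\|_2^2,\qquad
b_l=u_l+M\tau\vartheta_l.
\]
For a variable $\chi$ with values in $[0,1]$, Bernstein's inequality implies that $|\sqrt{P_n\chi}-\sqrt{P\chi}|\le3\sqrt{x/n}$ with probability at least $1-2e^{-x}$. The summands of $\widehat u_l^{\,2}$ lie in $[0,(MK\vartheta_l)^2]$. Taking $x=2\log n$ and using \eqref{tau}, we obtain $|\widehat u_l-u_l|\le M\tau\vartheta_l$. So, with probability at least $1-C/n$,
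\begin{equation}\label{event}
\widehat u_l\le b_l\le\widehat u_l+2M\tau\vartheta_l\ \text{ for all }l\in J,\qquad\max_i\|Z_i\|_\infty\le2\sqrt{\log n}.
\end{equation}

Define a deterministic vector field $v$ by $v^l=0$ for $l\notin J$ and
\[
v^l(x,e)=-\frac{\delta_l}{b_l}\,e\,\Theta_l\nabla g(\Theta^\top x)\qquad\text{for }l\in J.
\]
Put $\widetilde X=X+v(X,\epsilon)$ and $\zeta=Y-f_\circ(\widetilde X)$. The variables $\widetilde X_S$, $f_\circ(\widetilde X)$, $Y$ and $\zeta$ are functions of $(X_S,\epsilon)$. Let $\bm v$ be the matrix with rows $v(X_i,\epsilon_i)$. On \eqref{event} it lies in $\widetilde{\mathcal D}$, because $P_n\|v^l\|_2^2=\delta_l^2\widehat u_l^{\,2}/b_l^2\le\delta_l^2$.

\textbf{Step 2: an upper bound on the optimal value.}
We work on \eqref{event}. For $\bm\Delta\in\widetilde{\mathcal D}$, put $\eta_i=\Theta^\top\Delta_i$, so that $n^{-1}\sum_i\|\eta_i\|_2^2\le\bar\delta^2/\kappa^2$. Define
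\[
R_\circ(\bm\Delta)=\frac1n\sum_i\big(Y_i-f_\circ(X_i+\Delta_i)\big)^2,\qquad
\Lambda(\bm\Delta)=-\frac2n\sum_i\epsilon_i\nabla g(Z_i)^\top\eta_i.
\]
The increment $D_i=g(Z_i+\eta_i)-g(Z_i)$ satisfies $|D_i|\le K\|\eta_i\|_2$ and $|D_i-\nabla g(Z_i)^\top\eta_i|\le K\|\eta_i\|_2^2/2$. Also $|Y_i-g(Z_i)-\epsilon_i|\le\omega$. Expanding the square gives
\begin{equation}\label{taylor}
|R_\circ(\bm\Delta)-R_\circ(\bm0)-\Lambda(\bm\Delta)|\le\omega^2+CM\bar\delta^2.
\end{equation}
By the Cauchy--Schwarz inequality, $\Lambda(\bm\Delta)\le2\sum_{l\in J}\delta_l\widehat u_l$, while $\Lambda(\bm v)=2\sum_{l\in J}\delta_l\widehat u_l^{\,2}/b_l$. Hence
\[
\Lambda(\bm\Delta)-\Lambda(\bm v)\le2\sum_{l\in J}\delta_l(b_l-\widehat u_l)\le4M\tau\sum_{l\in J}\delta_l\vartheta_l\le CM\tau\bar\delta.
\]
Since $R_\circ(\bm v)=P_n\zeta^2$, applying \eqref{taylor} to both $\bm\Delta$ and $\bm v$ yields
\[
R_\circ(\bm\Delta)\le P_n\zeta^2+CM(\omega^2+\bar\delta^2+\tau\bar\delta).
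\]

Now replace $f_\circ$ by $H_\circ(A_\circ\Theta^\top\cdot)\in\mathcal F$. If $\|\eta_i\|_2\le1$, the $i$th loss changes by at most $CM/n$, by \eqref{event} and Assumption \ref{reference}(ii). There are at most $n\bar\delta^2/\kappa^2$ other indices, and each of their losses changes by at most $CM$. Taking the supremum over $\bm\Delta$, we conclude that
\begin{equation}\label{upper}
\inf_{f\in\mathcal F}\widetilde R(f)\le P_n\zeta^2+CM(\omega^2+\bar\delta^2+\tau\bar\delta).
\end{equation}

\textbf{Step 3: a low-dimensional sample.}
Let $U_1,\dots,U_n\sim\mathcal N(0,I_m)$ be independent of each other and of the data. For $H\in\mathcal H$ and matrices $A_1,A_2,A_3$ with $k$ rows, consider the following functions of $(X_S,\epsilon,U)$:
\[
F=H(A_1\widetilde X_S+A_2X_S+A_3U),\qquad\phi=F-f_\circ(\widetilde X),\qquad\psi=\tfrac12\phi^2-2\phi\zeta.
\]
The functions $F$ form a class of pseudo-dimension at most $V$. We have $|\psi|\le CM|\phi|$ and $|\phi|\le2B$, and $\psi$ is $CM$-Lipschitz in $F$. So Lemma \ref{lem:bernstein} applies with $b=CM$ and $\mathcal E=CV\log n$. It gives $P\psi-P_n\psi\le\frac12P_n\phi^2+CM^2V\log n/n$. Since $(Y-F)^2=\zeta^2+\psi+\frac12\phi^2$, with probability at least $1-n^{-3}$ we have
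\begin{equation}\label{low}
P_n(Y-F)^2\ge P_n\zeta^2+P\psi-\frac{CM^2V\log n}{n}\qquad\text{for all }F.
\end{equation}
Given $(X_{i,S},\epsilon_i)_{i\le n}$, let $\mathcal A$ be the set of $\bm U\in\R^{n\times m}$ for which \eqref{low} holds. By Markov's inequality, with probability at least $1-1/n$ we have $\gamma(\mathcal A)\ge1-n^{-2}\ge1-1/(8n)$.

\textbf{Step 4: the attack on the other coordinates.}
Write $X_{S^c}=\Gamma X_S+\Xi$, where $\Xi\sim\mathcal N(0,\Omega)$ is independent of $(X_S,\epsilon)$ and $\Omega\preceq\Sigma_{S^cS^c}$. (If $S^c$ is empty, take $A=0$ and any $\bm U\in\mathcal A$ below.) Condition on a value of $(X_{i,S},\epsilon_i)_{i\le n}$ for which \eqref{event} holds and $\gamma(\mathcal A)\ge1-1/(8n)$. Apply Lemma \ref{lem:attack} to $\bm\Xi$ and $\mathcal A$, and work on its event.

Take any $f=H(W\cdot)\in\mathcal F$, and split the columns of $W$ into $W_S$ and $W_{S^c}$. Lemma \ref{lem:attack} applied to $W_{S^c}$ gives a perturbation of the coordinates in $S^c$, a matrix $\bm U\in\mathcal A$, and a matrix $A$. Let $\bm\Delta$ equal this perturbation on $S^c$ and $\bm v$ on $S$. Each group has its own constraint in \eqref{gset}, so $\bm\Delta\in\widetilde{\mathcal D}$. Moreover,
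\[
f(X_i+\Delta_i)=H\big(W_S\widetilde X_{i,S}+W_{S^c}\Gamma X_{i,S}+AU_i\big).
\]
The right side is one of the functions $F$ of Step 3, evaluated at a sample for which \eqref{low} holds.

Since $AA^\top=W_{S^c}\Omega W_{S^c}^\top$, the population law of $(X_S,\epsilon,F)$ equals the law of $(X_S,\epsilon,f(\widetilde X))$. Writing $\varphi=f-f_\circ$, we obtain from \eqref{low}
\begin{equation}\label{lower}
\widetilde R(f)\ge P_n\zeta^2+\E\Big[\tfrac12\varphi(\widetilde X)^2-2\varphi(\widetilde X)\zeta\Big]-\frac{CM^2V\log n}{n}.
\end{equation}
With probability at least $1-C/n$, \eqref{upper} holds and \eqref{lower} holds for all $f\in\mathcal F$.

\textbf{Step 5: the population term.}
For $|e|\le M$, the Jacobian of $v^l(\cdot,e)$ is $-(\delta_le/b_l)\,\Theta_l\nabla^2g\,\Theta^\top$. Since $b_l\ge M\tau\vartheta_l$, \eqref{tau} gives
\[
\|\nabla v(\cdot,e)\|_F\le\frac{K\bar\delta}{\kappa\tau}\le\frac12.
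\]
So Lemma \ref{lem:hellinger} applies to $v(\cdot,e)$. Let $\mathsf h(e)$ be the resulting Hellinger distance.

Apply Assumption \ref{reference}(iii) to each row of $\Theta_l$. By Minkowski's inequality, the independence of $\epsilon$ and $Z$, and $\E\epsilon^2\le M^2$,
\[
\big(\E\,\epsilon^2\|\Theta_l\nabla^2g(Z)\|_F^2\big)^{1/2}\le\nu(u_l+M\tau\vartheta_l)=\nu b_l.
\]
It follows that $\E\|\nabla v(X,\epsilon)\|_F^2\le\nu^2\bar\delta^2/\kappa^2$. Also $\E\|v(X,\epsilon)\|_2^2=\sum_{l\in J}\delta_l^2u_l^2/b_l^2\le\bar\delta^2$. Therefore
\[
\E\,\mathsf h(\epsilon)^2\le\bar{\mathsf h}^2:=(1+\nu^2)\bar\delta^2/\kappa^2.
\]

We have $|\varphi|\le2B$ and $\E\,\epsilon\varphi(X)=0$. Applying Lemma \ref{lem:hellinger} conditionally on $\epsilon$ gives
\[
\E\varphi(\widetilde X)^2\ge\tfrac12\|\varphi\|_{L_2}^2-4B^2\bar{\mathsf h}^2,\qquad
|\E\,\epsilon\varphi(\widetilde X)|\le2M\bar{\mathsf h}\|\varphi\|_{L_2}+2MB\bar{\mathsf h}^2.
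\]
Write $\zeta=\epsilon+\zeta'$ with $\zeta'=f_*(X)-f_\circ(\widetilde X)$. Then $\E\zeta'^2\le2\omega^2+2K^2\bar\delta^2/\kappa^2$. Using $2|\varphi\zeta'|\le\varphi^2/4+4\zeta'^2$, we get
\begin{equation}\label{pop}
\begin{aligned}
\E\Big[\tfrac12\varphi(\widetilde X)^2-2\varphi(\widetilde X)\zeta\Big]
&\ge\tfrac14\E\varphi(\widetilde X)^2-4\E\zeta'^2-2|\E\,\epsilon\varphi(\widetilde X)|\\
&\ge\tfrac1{16}\|\varphi\|_{L_2}^2-CM^2\big\{\omega^2+(1+\nu^2)\bar\delta^2\big\}.
\end{aligned}
\end{equation}

\textbf{Step 6: conclusion.}
A solution satisfies $\widetilde R(\widetilde f)\le\inf_{\mathcal F}\widetilde R+1/n$. When we combine this with \eqref{upper}, \eqref{lower} and \eqref{pop}, the term $P_n\zeta^2$ cancels, and we obtain
\[
\|\widetilde f-f_\circ\|_{L_2}^2\le CM^2\Big\{\omega^2+\frac{V\log n}{n}+(1+\nu^2)\bar\delta^2+\tau\bar\delta\Big\}.
\]
Since $\|f_\circ-f_*\|_{L_2}\le\omega$, the theorem follows.
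\end{proof}

\section{Proof of Corollaries \ref{cor:fast}, \ref{cor:uniform} and \ref{cor:group}}

We use the following case of \cite[Theorem 1.1]{lu}. Let $r,N$ be positive integers, and let all partial derivatives of $\varphi\in C^r([0,1]^d)$ of order at most $r$ be bounded by $b$. Then some ReLU network of width $17r^{d+1}3^dd(N+2)\log_2(8N)$ and depth $108r^2+2d$ approximates $\varphi$ uniformly on $[0,1]^d$ within $85(r+1)^d8^r\,b\,N^{-2r/d}$.

\begin{proof}
We may assume that $n$ is large and that $\bar\delta\le1$, since otherwise the claims are trivial. In particular, $|G_J|\le n$. We apply Theorem \ref{thm:group}, with groups of size one for Corollaries \ref{cor:fast} and \ref{cor:uniform}.

\textbf{Part I: the noise.}
Put $M=\max\{1,2\sigma\sqrt{\log n}\}$. The truncated errors $\epsilon_i\bm1\{|\epsilon_i|\le M\}$ are centered, and they all equal $\epsilon_i$ with probability at least $1-2/n$. So the theorem can be used with $M^2\le C\log n$.

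\textbf{Part II: the reference link.}
Let $\chi$ be a real Schwartz function whose Fourier transform equals one near the origin and is supported in $[-1,1]^d$. It has integral one, and all its moments of positive order vanish. Put
\[
h=n^{-1/(2\alpha+d)},\qquad\chi_h=h^{-d}\chi(\cdot/h),\qquad g=\chi_h*g_*.
\]
Then $g$ is smooth and lies in $\mathcal C^\alpha(C)$. Taylor's formula gives $\|g-g_*\|_\infty\le Ch^\alpha$ and $\|\nabla g-\nabla g_*\|_\infty\le Ch$. Since $\alpha\ge2$ and $B\ge K_*+1$, Assumption \ref{reference}(i) holds with $K=C$ for large $n$.

The spectrum of $g$ lies in $[-1/h,1/h]^d$. Bernstein's inequality for band-limited functions therefore gives $\|\partial^\beta g\|_\infty\le Bh^{-|\beta|}$ for every multi-index $\beta$. Let $R=1+2\sqrt{\log n}$, and rescale $[-R,R]^d$ to the unit cube. Apply the approximation result with
\[
r=\lceil2\log_2n\rceil,\qquad b=B(2R/h)^r,\qquad N=\big\lceil(32R/h)^{d/2}\big\rceil.
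\]
The error is at most $85B(r+1)^d2^{-r}\le1/n$. The width is at most $Ch^{-d/2}(\log n)^{5d/4+2}$, and the depth is at most $C\log^2n$. For large $n$, this network fits in the architecture of $\mathcal H_n$, and clipping does not increase its error. Thus Assumption \ref{reference}(ii) holds.

\textbf{Part III: the complexity term.}
A ReLU architecture with $N_w$ weights and $D$ layers has pseudo-dimension at most $CN_wD\log N_w$ \cite{bhlm}. Clipping does not increase the pseudo-dimension, and the linear first layer can be written with $2k$ ReLU units. With $2|G_J|+m$ inputs, we have $N_w\le C(|G_J|+h^{-d}\log^{4d+7}n)$ and $D\le C\log^3n$. Hence
\begin{equation}\label{complexity}
\|g-g_*\|_\infty^2+\frac{V(2|G_J|+m)\log n}{n}\le Cn^{-\frac{2\alpha}{2\alpha+d}}\log^{4d+12}n+\frac{C|G_J|\log^5n}{n}.
\end{equation}

\textbf{Part IV: non-degenerate links.}
Under \eqref{nondeg}, for large $n$ we have
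\[
\|\theta^\top\nabla g\|_\gamma\ge(\lambda-Ch)\|\theta\|_2\ge\lambda\|\theta\|_2/2.
\]
So Assumption \ref{reference}(iii) holds with $\tau=0$ and $\nu=2K/\lambda$. In Corollary \ref{cor:fast} we have $\bar\delta^2\le Cs\log p/n$, and in Corollary \ref{cor:group} we have $\bar\delta^2\le C(|G_J|+|J|\log(Ln))/n$. Both corollaries now follow from Theorem \ref{thm:group} and \eqref{complexity}.

\textbf{Part V: general links.}
Fix a unit vector $\theta$ and a number $\eta\in(0,1]$. Put $\phi=\theta^\top\nabla g\in\mathcal C^{\alpha-1}(C)$, so that $\nabla\phi=\nabla^2g\,\theta$. Let $\xi$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Put $\xi_\eta=\eta^{-d}\xi(\cdot/\eta)$. Then $\|\nabla\phi-\nabla(\xi_\eta*\phi)\|_\infty\le C\eta^{\alpha-2}$, and Minkowski's inequality gives
\[
\|\nabla(\xi_\eta*\phi)\|_\gamma\le\frac C\eta\sup_{\|y\|_2\le\eta}\|\phi(\cdot+y)\|_\gamma.
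\]
The density of $\mathcal N(y,I_d)$ with respect to $\gamma$ is $\exp(y^\top z-\|y\|_2^2/2)$. Splitting according to whether this density exceeds $e$, we find for $\|y\|_2\le\eta$ that
\[
\|\phi(\cdot+y)\|_\gamma^2\le e\|\phi\|_\gamma^2+C\,\gamma\{z:y^\top z>1/2\}\le e\|\phi\|_\gamma^2+Ce^{-1/(8\eta^2)}.
\]
Together these bounds give $\|\nabla\phi\|_\gamma\le C\eta^{-1}(\|\phi\|_\gamma+\eta^{\alpha-1})$. So Assumption \ref{reference}(iii) holds with $\nu=C/\eta$ and $\tau=\eta^{\alpha-1}$. The choice $\eta=\bar\delta^{1/(\alpha+1)}$ yields
\[
(1+\nu^2)\bar\delta^2+\tau\bar\delta\le C\bar\delta^{\frac{2\alpha}{\alpha+1}}\le C\Big(\frac{s\log p}{n}\Big)^{\frac{\alpha}{\alpha+1}}.
\]
Since $|G_J|/n\le\bar\delta^2\le\bar\delta^{2\alpha/(\alpha+1)}$, Corollary \ref{cor:uniform} follows from Theorem \ref{thm:group} and \eqref{complexity}.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}

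\begin{proof}
The Kullback--Leibler divergence between the samples generated by $f$ and $f'$ is $n\|f-f'\|_{L_2}^2/(2\sigma^2)$. We apply Fano's method \cite[Theorem 2.5]{tsybakov} to two families, one for each term.

Let $g_0(z)=c_0\sum_{j\le d}\sin z_j$, with $c_0>0$ so small that $g_0\in\mathcal C^\alpha(K_*/2)$. Under $\gamma$, the coordinates of $\nabla g_0$ are independent and have positive variance. So $g_0$ satisfies \eqref{nondeg} with $2\lambda$ in place of $\lambda$ when $\lambda$ is small.

For the first term, let $\Theta=(e_1,\dots,e_d)$, where the $e_j$ are the standard basis vectors. Add to $g_0$ any subset of about $h^{-d}$ disjoint smooth bumps in $[0,1]^d$, each of width $h$ and height $ch^\alpha$. The resulting links lie in $\mathcal C^\alpha(K_*)$. Their gradients differ from $\nabla g_0$ by $O(h^{\alpha-1})$, so they satisfy \eqref{nondeg} for small $h$. The Varshamov--Gilbert lemma selects $\exp(ch^{-d})$ of them with squared distances of order $h^{2\alpha}$. Taking $h$ to be a small multiple of $n^{-1/(2\alpha+d)}$ gives the first term.

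For the second term, keep the link $g_0$ and let $\Theta=(\theta,e_2,\dots,e_d)$ with $\theta=\sqrt{1-r^2}\,e_1+rv$. Here $v$ ranges over a $1/2$-separated set of $(s-d)$-sparse unit vectors supported on $\{d+1,\dots,p\}$. There is such a set with log-cardinality at least $cs\log(p/s)$; see \cite{raskutti}. For unit vectors $\theta$ and $\theta'$,
\[
\E\sin(\theta^\top X)\sin(\theta'^\top X)=e^{-1}\sinh(\theta^\top\theta').
\]
Hence the squared distances between the regression functions are of order $\|\theta-\theta'\|_2^2\asymp r^2$. Taking $r^2=c\min\{1,s\log(p/s)/n\}$ gives the second term. The larger of the two terms is at least half of their sum, which completes the proof.
\end{proof}

\end{document}
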